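\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\Vert #2)}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\heps}{\hat{\epsilon}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of the Bias Bound for Hierarchical Remote Generation and Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider remote estimation by hierarchical sampling, in which an encoder uses importance sampling twice: to select one of finitely many blocks of the alphabet, and to select a sample inside that block. Egger, Bitar, Wachter-Zeh, Weinberger and G\"und\"uz stated a high-probability bound on the bias of this scheme. It applies to square-integrable functions when each list of candidates is at least exponentially long in the corresponding Kullback--Leibler divergence. We give a short, self-contained proof. We reweight the law of every list by its average importance weight, which cancels all denominators. The errors of the two stages then add in expectation, and one application of Markov's inequality finishes the argument. Under the same assumptions and at the same confidence level, we obtain a bias of at most $\max\{\epsilon,\heps\}$ times the $L^2$ norm of the function, where $\epsilon$ and $\heps$ are the error parameters of the two stages. This is smaller than the original bound.
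\end{abstract}

\section{Introduction}

In remote estimation, an encoder holds a distribution, such as a trained generative model, and a decoder wants the mean of a function under that distribution. When the two parties share samples from a prior, the encoder need not describe the distribution. It can choose one of the shared samples with probability proportional to its importance weight and send only the index. The chosen sample follows the target only approximately, so the decoder's estimate is biased. This paper is about how to bound that bias when the choice is made in two stages.

The one-stage scheme is minimal random coding (MRC), introduced in \cite{havasi} and refined in \cite{theis}. Given the shared samples, its bias is the error of self-normalized importance sampling. Chatterjee and Diaconis bounded this error in \cite[Theorem~1.2]{cd}, for square-integrable functions and a number of samples exponential in the Kullback--Leibler divergence. Further sample-size guarantees appear in \cite{flamich} for approximate channel simulation and in \cite{block} for importance sampling. Egger \emph{et al.}~\cite{egger} proposed a hierarchical version of MRC, whose first index can be broadcast to decoders with G\'acs--K\"orner common information \cite{gk}. Their main result \cite[Theorem~1]{egger} bounds its bias with high probability.

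The arXiv version of \cite{egger} does not print a proof, and we know of none elsewhere. The constants of the theorem and the discussion around it point to repeated use of \cite[Theorem~1.2]{cd}. That route starts from a truncation estimate, controls a numerator and a denominator separately, and bounds the perturbation of their ratio. It does so in every block, and then passes the resulting random errors through one more ratio.

We show that only the truncation estimate is needed, together with a change of measure that removes the ratios. Section~\ref{sec:prelim} proves the estimate and introduces the change of measure. Section~\ref{sec:hier} deduces \cite[Theorem~1]{egger} under its original assumptions and with smaller constants, and Section~\ref{sec:multi} treats several decoders. No result on importance sampling is used without proof.

The ingredients have earlier sources. The truncation estimate and its proof are those of \cite[Theorem~1.1]{cd}. The reweighted law comes from the extended target of particle Markov chain Monte Carlo \cite{adh}, and the unbiasedness of self-normalized importance sampling under it is \cite[Theorem~2]{cardoso}. Analyzing a stochastic encoder under an idealized law and returning through total variation is the method used for the likelihood encoder in \cite{song}. What we add is the observation that, once all lists are reweighted together, the hierarchical bound becomes a first-moment computation.

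\section{Preliminaries and System Model}\label{sec:prelim}

\textbf{Notation.} Logarithms are natural. For a probability measure $\nu$ and a function $h$, we write $\nu(h)\triangleq\int h\,d\nu$ and $\|h\|_\nu\triangleq\nu(h^2)^{1/2}$. The total variation distance is $\TV(\mu,\nu)\triangleq\sup_A|\mu(A)-\nu(A)|$. It is subadditive over product measures, as one sees by replacing one factor at a time.

The encoder knows a target distribution $Q$ on an alphabet $\cX$. It shares with the decoder an i.i.d.\ stream of samples from a prior $P$. The decoder holds a function $f:\cX\to\mathbb{R}$ with $\|f\|_Q<\infty$ and wants to estimate $Q(f)$.

Since MRC will be applied to several pairs of distributions, we describe it for a generic target $\nu$ and prior $\mu$ with $D\triangleq\KL{\nu}{\mu}<\infty$. Let $\rho\triangleq d\nu/d\mu$. For a \emph{list} $Y_1,\dots,Y_n$ of i.i.d.\ samples from $\mu$, put
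\[
S(h)\triangleq\frac1n\sum_{j=1}^n\rho(Y_j)h(Y_j),\qquad Z\triangleq S(1),
\]
so that $\E S(h)=\nu(h)$. MRC selects $Y_j$ with probability proportional to $\rho(Y_j)$. If $Z=0$, it selects $Y_1$, say. The law $\hat\nu$ of the selected sample, given the list, satisfies
\begin{equation}\label{eq:cancel}
Z\,\hat\nu(h)=S(h).
\end{equation}
For $t\ge0$, the error parameter $\eta=\eta(\nu,\mu,t)>0$ of \cite{cd} is defined by
\[
\eta^2\triangleq e^{-t/4}+2\sqrt{\nu(\log\rho>D+t/2)}.
\]

Let $\PP$ be the law of the list. Since $Z\ge0$ and $\E Z=1$, we can define the \emph{tilted} law $d\PP^*\triangleq Z\,d\PP$, with expectation $\E^*$. It describes a list in which one uniformly chosen entry has been replaced by a sample from the target. It is used only in the analysis.

\begin{lemma}\label{lem:tilt}
Let $t\ge0$ and $n\ge e^{D+t}$. Then
\begin{enumerate}
\item[(a)] $\E^*\hat\nu(h)=\nu(h)$ for all $h\in L^1(\nu)$;
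\item[(b)] $\E^*|\hat\nu(h)-\nu(h)|\le\eta^2\|h\|_\nu$ for all $h\in L^2(\nu)$;
\item[(c)] $\TV(\PP,\PP^*)\le\eta^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the expectation of \eqref{eq:cancel}. For $h\in L^2(\nu)$, let $a=e^{D+t/2}$, $h_1=h\mathbf 1\{\rho\le a\}$ and $h_2=h-h_1$. By independence and by the Cauchy--Schwarz inequality, respectively,
\[
\Var S(h_1)\le\frac{\nu(\rho h_1^2)}{n}\le e^{-t/2}\|h\|_\nu^2,
\qquad
\E|S(h_2)|\le\nu(|h_2|)\le\sqrt{\nu(\rho>a)}\,\|h\|_\nu .
\]
Hence
\begin{equation}\label{eq:trunc}
\E|S(h)-\nu(h)|\le\sqrt{\Var S(h_1)}+2\,\E|S(h_2)|\le\eta^2\|h\|_\nu .
\end{equation}
By \eqref{eq:cancel}, the left side of (b) equals $\E|S(h-\nu(h))|$. So (b) is \eqref{eq:trunc} for the function $h-\nu(h)$, which has mean zero and norm at most $\|h\|_\nu$. The left side of (c) equals $\frac12\E|Z-1|$, so (c) is \eqref{eq:trunc} for $h=1$.
\end{proof}

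\section{Hierarchical Sampling}\label{sec:hier}

We recall the scheme of \cite{egger} for one decoder and then prove the bias bound.

\subsection{Sampling Procedure}\label{sec:scheme}

A map $g$ from $\cX$ to a finite set $\cC$ divides the alphabet into blocks. Let $p$ and $q$ be the laws of the label $g$ under $P$ and $Q$, and let $P_c$ and $Q_c$ be the conditional laws given $g=c$.

\subsubsection{Block Sampling}
The labels of $n_0$ shared samples form a list drawn from $p$. The encoder applies MRC with target $q$ to this list and selects a block. Given the list, the block has law $\hat q$.

\subsubsection{Conditional Sampling}
The list of block $c$ is obtained by reading shared samples until $n_c$ of them have label $c$. When $c$ is selected, the encoder applies MRC with target $Q_c$ and prior $P_c$ to this list, and the output has law $\hat Q_c$ given the list. A block keeps its list if it is selected again \cite[footnote~2]{egger}, so we regard all lists as drawn in advance.

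Blocks with $q(c)=0$ have weight zero and need no list. We leave them out of all conditions and maxima below. Such a block can be selected only if the whole first list has weight zero, and the output is then an arbitrary fixed symbol.

The lists are mutually independent. Indeed, condition on the labels of the entire stream. This fixes the first list and the disjoint sets of positions that make up the other lists. The latter then have joint law $\bigotimes_c P_c^{\otimes n_c}$, whatever the labels are.

Given all lists, the output has law $\hat Q\triangleq\sum_c\hat q(c)\hat Q_c$. Thus $\hat Q(f)$ is the mean of $f$ at the output over the two transmitted indices, and the bias is
\[
B\triangleq\hat Q(f)-Q(f).
\]

\subsection{On the Bias}

For $t_0,t\ge0$, the error parameters of the two stages are
\[
\epsilon\triangleq\eta(q,p,t_0),\qquad \heps\triangleq\max_{c}\eta(Q_c,P_c,t).
\]
In \cite{egger}, our $P,Q,p,q,n_0,n_c,t_0,\heps$ are denoted by $p_{\mathsf Y_i},p_{\mathsf Q},p_{\mathsf C},p_{\mathsf{Q_C}},n_c,n_{i,c},t_c,\heps_i$.

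\begin{theorem}\label{thm:main}
Let $f\in L^2(Q)$ and $t_0,t\ge0$. Suppose that $n_0\ge\exp(\KL{q}{p}+t_0)$ and that $n_c\ge\exp(\KL{Q_c}{P_c}+t)$ for every block $c$. Then, for all $\lambda>0$,
\begin{equation}\label{eq:tail}
\PP\big(|B|>\lambda\|f\|_Q\big)\le\frac{\epsilon^2+\heps^2}{\lambda}+\frac{\epsilon^2+|\cC|\heps^2}{2}.
\end{equation}
In particular, if $\epsilon,\heps<1$, then with probability at least $1-2(|\cC|\heps+\epsilon)$,
\begin{align}
|B|&\le\|f\|_Q\max\{\epsilon,\heps\}\label{eq:max}\\
&\le\|f\|_Q\left[\frac{2\sqrt2\,\epsilon}{1-\epsilon}\left(\frac{2\heps}{1-\heps}+1\right)+\frac{2\heps}{1-\heps}\right]\label{eq:orig}\\
&\le2\sqrt2\,\|f\|_Q\left[\frac{\epsilon}{1-\epsilon}+\frac{\heps}{1-\heps}\right],\label{eq:star}
\end{align}
where \eqref{eq:star} holds for $\epsilon\le1/9$.
\end{theorem}

The bounds \eqref{eq:orig} and \eqref{eq:star} are \cite[Theorem~1]{egger}. That statement is vacuous if $\epsilon\ge1$ or $\heps\ge1$, or if $|\cC|$ or $\|f\|_Q$ is infinite, so no case is lost.

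\begin{proof}
Let $\PP$ now be the joint law of the lists, and let $\PP^*$ be the product of their tilted laws. Under $\PP^*$, every list has positive total weight almost surely, so only blocks with $q(c)>0$ occur. Put $F(c)=Q_c(f)$. Since $q(F)=Q(f)$,
\[
B=\big[\hat q(F)-q(F)\big]+\sum_c\hat q(c)\big[\hat Q_c(f)-Q_c(f)\big].
\]
Under $\PP^*$, the factor $\hat q(c)$ is independent of $\hat Q_c$, and it has mean $q(c)$ by Lemma~\ref{lem:tilt}(a). Lemma~\ref{lem:tilt}(b) and Jensen's inequality therefore give
\begin{equation}\label{eq:mean}
\E^*|B|\le\epsilon^2\|F\|_q+\heps^2\sum_cq(c)\|f\|_{Q_c}\le(\epsilon^2+\heps^2)\|f\|_Q,
\end{equation}
where we used $|F(c)|\le\|f\|_{Q_c}$ and $\sum_cq(c)\|f\|_{Q_c}^2=\|f\|_Q^2$. By Markov's inequality, the event in \eqref{eq:tail} has $\PP^*$-probability at most $(\epsilon^2+\heps^2)/\lambda$. (If $\|f\|_Q=0$, this probability is zero.) By Lemma~\ref{lem:tilt}(c) and subadditivity, $\TV(\PP,\PP^*)\le(\epsilon^2+|\cC|\heps^2)/2$. This proves \eqref{eq:tail}.

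It remains to compare constants. For $\lambda=\max\{\epsilon,\heps\}<1$, each of the two terms on the right of \eqref{eq:tail} is at most $\epsilon+|\cC|\heps$, which gives \eqref{eq:max}. The bracket in \eqref{eq:orig} is at least $\epsilon+\heps$. For $\epsilon\le1/9$, the coefficient of $\heps/(1-\heps)$ in that bracket is $2+4\sqrt2\,\epsilon/(1-\epsilon)\le2+\sqrt2/2<2\sqrt2$, which gives \eqref{eq:star}.
\end{proof}

The simplification can be seen by comparing \eqref{eq:mean} with \eqref{eq:orig}. We never bound a denominator from below, so the factors $1/(1-\epsilon)$ and $1/(1-\heps)$ do not arise. Nor do we condition on the success of one stage in order to analyze the other. Under the tilted law, the block errors are averaged with the exact weights $q(c)$, so there is no product term either.

\subsection{On the Output Law and Estimation Error}

The proof of the theorem is complete, and we record two by-products. The first sharpens the bound $2(|\cC|+1)\heps+4\epsilon$ of \cite[Corollary~1]{egger}.

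\begin{corollary}\label{cor:tv}
For list sizes as in Theorem~\ref{thm:main}, the law $\E\hat Q$ of the output, averaged over the lists, satisfies
\[
\TV(\E\hat Q,Q)\le(\epsilon^2+\heps^2)/2.
\]
\end{corollary}

\begin{proof}
Since $\hat\nu(A)\in[0,1]$ for every measurable $A$, parts (a) and (c) of Lemma~\ref{lem:tilt} give $\TV(\E\hat\nu,\nu)\le\eta^2/2$. By independence, $\E\hat Q=\sum_c\E[\hat q(c)]\,\E\hat Q_c$. Replacing $\E\hat q$ by $q$ moves this mixture by at most $\epsilon^2/2$. Replacing each $\E\hat Q_c$ by $Q_c$ then moves it by at most $\heps^2/2$.
\end{proof}

Suppose next that the encoder draws $K$ pairs of indices independently from the same lists. The decoder averages $f$ over the $K$ outputs to form an estimate $I_K$.

\begin{proposition}\label{prop:est}
Under the assumptions of Theorem~\ref{thm:main}, for all $\lambda>0$,
\[
\PP\big(|I_K-Q(f)|>\lambda\|f\|_Q\big)\le\frac{\epsilon^2+\heps^2+K^{-1/2}}{\lambda}+\frac{\epsilon^2+|\cC|\heps^2}{2}.
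\]
\end{proposition}

\begin{proof}
Draw the indices by the same rule under $\PP$ and $\PP^*$, which leaves the distance between the two laws unchanged. Given the lists, the outputs are i.i.d.\ with law $\hat Q$. By independence of the lists and Lemma~\ref{lem:tilt}(a),
\[
\E^*|I_K-\hat Q(f)|^2\le\E^*\hat Q(f^2)/K=\|f\|_Q^2/K.
\]
Together with \eqref{eq:mean}, this yields $\E^*|I_K-Q(f)|\le(\epsilon^2+\heps^2+K^{-1/2})\|f\|_Q$. Apply Markov's inequality and return to $\PP$ as before.
\end{proof}

Proposition~\ref{prop:est} is a counterpart of \cite[Proposition~2]{egger}, but it is a different statement. It needs only a second moment of $f$, and it has the usual Monte Carlo rate $K^{-1/2}$ where \cite{egger} states a term of order $K^{-1}$.

\section{Multi-Terminal Setting}\label{sec:multi}

Now let $N$ decoders observe the coordinates of an i.i.d.\ stream distributed as $(\mathsf Y_1,\dots,\mathsf Y_N)$. Suppose that $g_1(\mathsf Y_1)=\dots=g_N(\mathsf Y_N)$ almost surely for maps $g_i:\cX\to\cC$, as is the case for the G\'acs--K\"orner common part. Suppose also that every $g_i$ has the same law $q$ under $Q$, which is implicit in the use of a single block target in \cite{egger}. All decoders then see the same first list. The encoder broadcasts the first index and sends each decoder its second index separately.

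Let decoder $i$ have a function $f_i\in L^2(Q)$, list sizes as in Theorem~\ref{thm:main}, second-stage parameter $\heps_i$ and bias $B_i$. Taken alone, each decoder runs the scheme of Section~\ref{sec:scheme}. By \eqref{eq:max} and a union bound,
\[
|B_i|\le\|f_i\|_Q\max\{\epsilon,\heps_i\}\quad\text{for all }i
\]
with probability at least $1-2(|\cC|\sum_i\heps_i+N\epsilon)$. For $N=2$, this is the confidence level of \cite[Section~IV]{egger}. The priors need not be conditionally independent given the common label.

\begin{remark}
Inequality \eqref{eq:mean} uses only a bound of the form of Lemma~\ref{lem:tilt}(b) for the sampler inside each block, so it can be iterated. Consider $L$ stages built from nested finite partitions, with independent lists. Suppose that every list of stage $l$ satisfies the assumption of Lemma~\ref{lem:tilt} with $\eta\le\epsilon_l$. Induction on $L$ gives $\E^*|B|\le(\epsilon_1^2+\dots+\epsilon_L^2)\|f\|_Q$. If stage $l$ has $M_l$ lists, returning to $\PP$ costs at most $\frac12\sum_lM_l\epsilon_l^2$ in probability.
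\end{remark}

\section{Conclusion}

We proved the bias bound of Egger \emph{et al.} for hierarchical sampling from first principles, under its original assumptions and with smaller constants. When each list is tilted by its average weight, the scheme samples exactly from the target and the mean errors of its stages add. A single truncation estimate controls both these errors and the cost of undoing the tilt. We have not tried to optimize the dependence of the confidence level on the number of blocks.

\begin{thebibliography}{10}

\bibitem{havasi}
M.~Havasi, R.~Peharz, and J.~M. Hern\'andez-Lobato, ``Minimal random code learning: Getting bits back from compressed model parameters,'' in \emph{International Conference on Learning Representations}, 2019.

\bibitem{theis}
L.~Theis and N.~Yosri, ``Algorithms for the communication of samples,'' in \emph{International Conference on Machine Learning}, 2022, pp. 21308--21328.

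\bibitem{cd}
S.~Chatterjee and P.~Diaconis, ``The sample size required in importance sampling,'' \emph{The Annals of Applied Probability}, vol.~28, no.~2, pp. 1099--1135, 2018.

\bibitem{flamich}
G.~Flamich and L.~Wells, ``Some notes on the sample complexity of approximate channel simulation,'' arXiv:2405.04363, 2024.

\bibitem{block}
A.~Block and A.~Shetty, ``Partition function estimation under bounded $f$-divergence,'' arXiv:2602.23535, 2026.

\bibitem{egger}
M.~Egger, R.~Bitar, A.~Wachter-Zeh, N.~Weinberger, and D.~G\"und\"uz, ``Multi-terminal remote generation and estimation over a broadcast channel with correlated priors,'' arXiv:2505.07016, 2025.

\bibitem{gk}
P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Problems of Control and Information Theory}, vol.~2, no.~2, pp. 149--162, 1973.

\bibitem{adh}
C.~Andrieu, A.~Doucet, and R.~Holenstein, ``Particle Markov chain Monte Carlo methods,'' \emph{Journal of the Royal Statistical Society, Series B}, vol.~72, no.~3, pp. 269--342, 2010.

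\bibitem{cardoso}
G.~Cardoso, S.~Samsonov, A.~Thin, E.~Moulines, and J.~Olsson, ``BR-SNIS: Bias reduced self-normalized importance sampling,'' arXiv:2207.06364, 2022.

\bibitem{song}
E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' arXiv:1408.4522, 2014.

\end{thebibliography}

\end{document}
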